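# A short convergence proof for a generalized proximal point method with successive approximation in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaplan and Tichatschke proved weak convergence of an inexact proximal method of Bregman type for variational inequalities with maximal monotone operators. Besides standing conditions on the data approximation and on the regularizing functional, their theorem requires one of three further hypotheses, each treated by a separate argument. Under the same standing conditions we give a short proof, based on one inequality and on the fact that the decrement of the Lyapunov function is affine in the test point. It covers paramonotone operators, and also problems lying inside the zone of the regularizing functional, provided that a Lipschitz and a maximality condition hold. These two cases contain the original three. No pseudomonotonicity or boundedness of the operator is needed.

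**Keywords:** variational inequalities, paramonotone operators, proximal point methods, Bregman function, weak convergence

## 1. Introduction

Throughout, $X$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$, identified with its dual. Given a closed convex set $K\subset X$ and a maximal monotone operator $\mathcal Q:X\to2^X$, we study the variational inequality

$$(P)\qquad\text{find } z\in K \text{ and } q^*\in\mathcal Q(z)\text{ with }\ \langle q^*,y-z\rangle\ge0\quad\forall y\in K .$$

The set of all such $z$ is called $X^*$.

The proximal point method goes back to Martinet (1970) and Rockafellar (1976). Versions with Bregman distances were analyzed by Eckstein (1993) for monotone operators in $\mathbb R^n$. Problem (P) was treated by Burachik and Iusem (1998) in Hilbert spaces and by Burachik and Scheimberg (2001) in reflexive Banach spaces.

Our subject is the *generalized proximal point method* (GPPM) of Kaplan and Tichatschke (2002b), a paper cited below as [KT]. It uses closed convex sets $K^k\supset K$, operators $\mathcal Q^k\supset\mathcal Q$, and a convex functional $h$ on the closure of an open convex set $S$, the zone. A linear operator $\mathcal B$ measures how much monotonicity $\mathcal Q$ has to spare. With a constant $\alpha>0$, put, for $x\in\bar S$ and $y\in S$,

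$$\eta(x)=\tfrac12\langle\mathcal Bx,x\rangle+h(x),\qquad \Gamma(x,y)=\eta(x)-\eta(y)-\langle\nabla\eta(y),x-y\rangle,$$

$$\Gamma_1(x,y)=\min\{\alpha\|x-y\|^2,\ \Gamma(x,y)+1\}.$$

The GPPM starts from any $x^1\in S$. Its $k$-th step selects $x^{k+1}\in K^k\cap\bar S$ and $q^k\in\mathcal Q^k(x^{k+1})$ with

$$\langle q^k+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),\,y-x^{k+1}\rangle\ge-\delta_k\sqrt{\Gamma_1(y,x^{k+1})}\qquad\forall y\in K^k\cap\bar S. \tag{1}$$

The main result of [KT], Theorem 2 there, states that $\{x^k\}$ converges weakly to a solution under Assumptions 1 and 2 below and one of three conditions D1–D3. The difficult part is to show that weak limit points solve (P). For D1 this is done with a lemma on hemi-bounded operators from Kaplan and Tichatschke (2000), and for D2 with function values. For D3 the iterates are moved to the graph of $\mathcal Q$ by the Brøndsted–Rockafellar property of enlargements. The resulting errors are controlled by a boundedness hypothesis, and the limit is taken with a weak form of pseudomonotonicity, the Ψ-property. The Lyapunov estimate is imported from Kaplan and Tichatschke (2002a), and the solvability of (1) from Burachik and Iusem (1998).

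The present proof rests on the observation that

$$\Delta_k(y)=\Gamma(y,x^k)-\Gamma(y,x^{k+1})$$

is affine in $y$. Along a subsequence with weak limit $\bar x$, it tends to zero at $\bar x$ and at a solution $z$, hence on the whole segment between them. This gives Minty's inequality on the segment, and for a paramonotone operator nothing more is needed. Compared with [KT],

- limits are taken against fixed points of the graph of $\mathcal Q$, so the Ψ-property, the boundedness hypothesis and the Brøndsted–Rockafellar property drop out;
- D2 and D3 become one case, and D1 follows from the same inequality and the definition of maximality;
- the solvability of (1) and the Lyapunov estimate are proved directly, from textbook facts only.

The closest earlier work is Solodov and Svaiter (2000), who removed pseudomonotonicity for a related method in $\mathbb R^n$. As far as the present author recalls, their argument also looks at the segment between a limit point and a solution, so no priority is claimed for that idea. Testing along segments goes back to Minty (1962), and the way paramonotonicity identifies solutions is that of Iusem (1998). From [KT] we keep the Lyapunov function, the two limits at $z$ and $\bar x$, and the final uniqueness argument, which is of the type introduced by Opial (1967). For a different family of methods, Burachik and Dutta (2010) give an analysis without paramonotonicity.

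Section 2 lists the assumptions, Section 3 shows that the method is well defined, and Section 4 contains the convergence proof.

## 2. Assumptions on the generalized proximal point method

We write $D(\mathcal T)$ for the domain of an operator $\mathcal T$, $\mathcal N_M$ for the normal cone operator of a closed convex set $M$, and $\rightharpoonup$ for weak convergence. The operator $\mathcal B:X\to X$ is linear, continuous, symmetric and monotone. The following conditions and their labels are those of [KT].

**ASSUMPTION 1** (approximation and parameters):

- **(A1)** Every $\mathcal Q+\mathcal N_{K^k}$ is maximal monotone.
- **(A2)** $S\cap D(\mathcal Q)\cap K^k\ne\emptyset$ for all $k$.
- **(A3)** Either (i) $\mathcal Q-\mathcal B$ is monotone, or (ii) $\mathcal Q=\partial f$ for a proper, convex, lower semicontinuous (lsc) $f$ such that $x\mapsto f(x)-\langle\mathcal Bx,x\rangle$ is convex.
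- **(A4)** If $v^k\in S\cap D(\mathcal Q^k)\cap K^k$ for all $k$, then all weak limit points of $\{v^k\}$ lie in $K\cap D(\mathcal Q)$.
- **(A5)** For each $z\in X^*\cap\bar S$ there are $c\ge0$ and $q^*$ with
$$q^*\in\mathcal Q(z),\qquad\langle q^*,y-z\rangle\ge0\quad\forall y\in K, \tag{2}$$
such that every sequence $v^k\in S\cap D(\mathcal Q^k)\cap K^k$ admits points $w^k\in K\cap S$ with $\langle q^*,w^k-v^k\rangle\le c(\Gamma(z,v^k)+1)\varphi_k$.
- **(A6)** $0<\chi_k\le1$, the numbers $\varphi_k,\delta_k,\epsilon_k$ are nonnegative, and $\sum_k(\varphi_k+\delta_k+\epsilon_k)/\chi_k<\infty$.

**ASSUMPTION 2** (regularizing functional):

- **(B1)** $h:\bar S\to\mathbb R$ is convex and continuous.
- **(B2)** $h$ has a Gâteaux gradient at each point of $S$.
- **(B3)** $\eta$ is strictly convex on $\bar S$.
- **(B4)** $X^*\cap\bar S\ne\emptyset$.
- **(B5)** For $x\in\bar S$ and $r\in\mathbb R$, the set $\{y\in S:\Gamma(x,y)\le r\}$ is bounded.
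- **(B6)** If $v^k,y^k\in S$, $v^k\rightharpoonup v$, $y^k\rightharpoonup v$ and $\Gamma(v^k,y^k)\to0$, then $\Gamma(v,v^k)-\Gamma(v,y^k)\to0$.
- **(B7)** If $\{v^k\}\subset\bar S$ is bounded, $\{y^k\}\subset S$ converges weakly and $\Gamma(v^k,y^k)\to0$, then $\|v^k-y^k\|\to0$.
- **(B8)** If $v^k,y^k\in S$, $v^k\rightharpoonup v$ and $y^k\rightharpoonup y\ne v$, then $\liminf_k|\langle\nabla\eta(v^k)-\nabla\eta(y^k),v-y\rangle|>0$.
- **(B9)** $\nabla\eta(S)=X$.

**REMARK 1** The lines stating A2 and B1 are missing from the copy of [KT] available to the author. They are given here in the form in which Sections 1 and 3 of that paper use them. Likewise, B7 is written for weakly convergent $\{y^k\}$, as it is applied there. Remark 3 shows that B7 can be omitted altogether.

The operators $\mathcal Q^k$ are built as in [KT]. Under A3(i), take a continuous $\widehat{\mathcal Q}:X\to X$ with $\mathcal Q-\widehat{\mathcal Q}$ and $\widehat{\mathcal Q}-\mathcal B$ monotone, and set $\mathcal Q^k=(\mathcal Q-\widehat{\mathcal Q})_{\epsilon_k}+\widehat{\mathcal Q}$. Here

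$$\mathcal T_\epsilon(x)=\{u:\ \langle u-v,x-y\rangle\ge-\epsilon\ \ \forall y\in D(\mathcal T),\ v\in\mathcal T(y)\}$$

is the enlargement of Burachik, Iusem and Svaiter (1997). Under A3(ii), take a convex, continuously differentiable $\widehat f:X\to\mathbb R$ with $f-\widehat f$ convex, and set $\mathcal Q^k=\partial_{\epsilon_k}(f-\widehat f)+\nabla\widehat f$, where $\partial_\epsilon$ is the $\epsilon$-subdifferential.

In both cases $\mathcal Q-\mathcal B$ is monotone, $\mathcal Q\subset\mathcal Q^k$, and

$$\langle u-q,x-y\rangle\ge\langle\mathcal B(x-y),x-y\rangle-\epsilon_k\qquad\text{for } u\in\mathcal Q^k(x),\ q\in\mathcal Q(y). \tag{3}$$

In case (i) this is read off from the definitions. In case (ii), the sum rule for subdifferentials gives $\mathcal Q\subset\mathcal Q^k$. It also shows that $q-2\mathcal By$ is a subgradient of $f-\langle\mathcal B\cdot,\cdot\rangle$ at $y$, that is,

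$$f(x)\ge f(y)+\langle q,x-y\rangle+\langle\mathcal B(x-y),x-y\rangle .$$

Hence $\mathcal Q-\mathcal B$ is monotone. Since $\widehat f$ is convex, we also have

$$f(y)\ge f(x)+\langle u,y-x\rangle-\epsilon_k , \tag{4}$$

and the sum of the last two inequalities is (3).

Expanding the definition of $\Gamma$ gives the three-point identity (Chen and Teboulle, 1993): for $y\in\bar S$ and $u,v\in S$,

$$\Gamma(y,u)-\Gamma(y,v)=\Gamma(v,u)+\langle\nabla\eta(v)-\nabla\eta(u),y-v\rangle . \tag{5}$$

Beyond elementary convex analysis, we use four classical facts, all contained in Chapter II of Brézis (1973). Let $\mathcal T,\mathcal T'$ be maximal monotone.

- **(F1)** $I+\lambda\mathcal T$ is surjective for every $\lambda>0$ (Minty, 1962).
- **(F2)** The subdifferential of a proper convex lsc functional is maximal monotone.
- **(F3)** $\mathcal T+\mathcal T'$ is maximal monotone if $D(\mathcal T)\cap\operatorname{int}D(\mathcal T')\ne\emptyset$ (Rockafellar, 1970).
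- **(F4)** The closure of $D(\mathcal T)$ is convex. If $u_n\in\mathcal T(x_n)$, $x_n\rightharpoonup x$ and $u_n\to u$, then $u\in\mathcal T(x)$.

## 3. Solvability of the auxiliary problems

Extend $h$ and $\eta$ by $+\infty$ outside $\bar S$. As in [KT], we first note that $h$ has subgradients only on $S$. If $\xi\in\partial h(x)$, then $x$ minimizes $\eta-\langle\xi+\mathcal Bx,\cdot\rangle$. By B9 this functional has a minimizer in $S$, and by B3 it has no other, so $x\in S$.

Thus $\nabla h=\partial h$ and $\nabla\eta=\partial\eta$ have domain $S$, and they are maximal monotone by F2. In particular, any $x^{k+1}$ satisfying (1) lies in $S$.

Let $x^k\in S$. By A1, A2 and F3, the operator

$$\mathcal T(x)=\mathcal Q(x)+\mathcal N_{K^k}(x)+\chi_k(\nabla h(x)-\nabla h(x^k))$$

is maximal monotone. Since $\mathcal Q\subset\mathcal Q^k$, every zero of $\mathcal T$ is an admissible $x^{k+1}$.

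To find a zero, fix $a\in S\cap D(\mathcal Q)\cap K^k$ and $b\in\mathcal Q(a)$. By B9 there is $s\in S$ with $\nabla\eta(s)=\nabla h(x^k)+\mathcal Ba-b/\chi_k$. The operator $\mathcal Q+\mathcal N_{K^k}-\chi_k\mathcal B$ is monotone because $\chi_k\le1$. Together with (5), this gives, for $u\in\mathcal T(x)$,

$$\langle u,x-a\rangle\ge\chi_k\langle\nabla\eta(x)-\nabla\eta(s),x-a\rangle\ge\chi_k\big(\Gamma(a,x)-\Gamma(a,s)\big). \tag{6}$$

By F1 there are points $x_n$ with $u_n:=(a-x_n)/n\in\mathcal T(x_n)$. As $\langle u_n,x_n-a\rangle\le0$, (6) yields $\Gamma(a,x_n)\le\Gamma(a,s)$. So $\{x_n\}$ is bounded by B5, and $u_n\to0$. By F4, any weak limit point of $\{x_n\}$ is a zero of $\mathcal T$. We have obtained:

**THEOREM 1** *Suppose that A1–A3, B1–B3, B5 and B9 hold, with $0<\chi_k\le1$ and $\delta_k,\epsilon_k\ge0$. Then every step of the GPPM can be carried out, and all iterates lie in $S$.*

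## 4. Convergence analysis

In this section Assumptions 1 and 2 hold, and $\{x^k\}$ is any sequence produced by the GPPM. Thus $x^{k+1}\in S\cap D(\mathcal Q^k)\cap K^k$. Put

$$C=D(\mathcal Q)\cap K\cap\bar S,\qquad\gamma_k=\Gamma(x^{k+1},x^k).$$

By (5),

$$\Delta_k(y)=\Gamma(y,x^k)-\Gamma(y,x^{k+1})=\gamma_k+\langle\nabla\eta(x^{k+1})-\nabla\eta(x^k),y-x^{k+1}\rangle , \tag{7}$$

so $\Delta_k$ is affine on $\bar S$.

**LEMMA 1** *The set $C$ is convex.*

*Proof.* Let $y$ be a convex combination of points of $C$. Then $y\in\bar S$. The closure $E_k$ of $D(\mathcal Q)\cap K^k$ contains $C$ and is convex by A1 and F4, so $y\in E_k$.

By A2 there is $a\in S\cap E_k$. The points $y+t(a-y)$, $0<t\le1$, lie in $S\cap E_k$. Since $S$ is open, they are limits of points of $S\cap D(\mathcal Q)\cap K^k$. Hence this last set contains a point $v^k$ with $\|v^k-y\|<1/k$. Now A4 gives $y\in K\cap D(\mathcal Q)$. ∎

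**LEMMA 2** *For all $k$, $y\in C$ and $q\in\mathcal Q(y)$,*

$$\langle q,x^{k+1}-y\rangle\le\chi_k\big(\Delta_k(y)-\tfrac12\gamma_k\big)+\epsilon_k+\delta_k\sqrt{\Gamma_1(y,x^{k+1})}. \tag{8}$$

*Moreover, $\{\Gamma(z,x^k)\}$ converges for every $z\in X^*\cap\bar S$, the sequence $\{x^k\}$ is bounded, and $\gamma_k\to0$.*

*Proof.* Write $d=x^{k+1}-x^k$ and $e=x^{k+1}-y$. Since $\nabla h=\nabla\eta-\mathcal B$, relations (1) and (7) give

$$\langle q^k,e\rangle\le\chi_k\big(\Delta_k(y)-\gamma_k+\langle\mathcal Bd,e\rangle\big)+\delta_k\sqrt{\Gamma_1(y,x^{k+1})}. \tag{9}$$

As $\mathcal B$ is symmetric and monotone and $h$ is convex,

$$\langle\mathcal Bd,e\rangle\le\tfrac14\langle\mathcal Bd,d\rangle+\langle\mathcal Be,e\rangle\le\tfrac12\gamma_k+\langle\mathcal Be,e\rangle .$$

By (3), $\langle q,e\rangle\le\langle q^k,e\rangle-\langle\mathcal Be,e\rangle+\epsilon_k$. These three inequalities and $\chi_k\le1$ prove (8).

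Now let $z\in X^*\cap\bar S$; such a point exists by B4. Put $a_k=\Gamma(z,x^k)+1\ge1$. Condition A5 with $v^k=x^{k+1}$ yields

$$\langle q^*,x^{k+1}-z\rangle\ge\langle q^*,x^{k+1}-w^k\rangle\ge-c\varphi_ka_{k+1}.$$

Also $\sqrt{\Gamma_1(z,x^{k+1})}\le a_{k+1}$. Hence (8) with $(y,q)=(z,q^*)$ gives

$$(1-\theta_k)a_{k+1}+\tfrac12\gamma_k\le a_k,\qquad\theta_k:=(c\varphi_k+\delta_k+\epsilon_k)/\chi_k . \tag{10}$$

By A6, $\sum\theta_k<\infty$. So for a large fixed $m$ the products $\pi_k=\prod_{i=m}^{k-1}(1-\theta_i)$ are positive and have a positive limit. By (10), $\pi_ka_k$ is nonincreasing for $k\ge m$. Therefore $\{a_k\}$ converges. Then (10) gives $\gamma_k\to0$, and B5 shows that $\{x^k\}$ is bounded. ∎

**DEFINITION 1** *The monotone operator $\mathcal Q$ is paramonotone in a set $M$ if, for $x,x'\in M$, $q\in\mathcal Q(x)$ and $q'\in\mathcal Q(x')$, the equality $\langle q-q',x-x'\rangle=0$ forces $q\in\mathcal Q(x')$ and $q'\in\mathcal Q(x)$.*

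**LEMMA 3** *Suppose that one of the following holds:*

- **(C1)** *$D(\mathcal Q)\cap K\subset S$, the operator $\mathcal Q+\mathcal N_K$ is maximal monotone, and $\nabla h$ is Lipschitz continuous on every closed bounded subset of $S$;*
- **(C2)** *$\mathcal Q$ is paramonotone in $K\cap\bar S$.*

*Then all weak limit points of $\{x^k\}$ belong to $X^*\cap\bar S$.*

*Proof.* Let $x^j\rightharpoonup\bar x$, where $j$ runs through an infinite set of indices. By Lemma 2 and B7,

$$\|x^{j+1}-x^j\|\to0 . \tag{11}$$

So $x^{j+1}\rightharpoonup\bar x$. By A4 and the weak closedness of $\bar S$, we have $\bar x\in C$. In (8) we have $\chi_j\le1$, $\gamma_j\ge0$ and $\epsilon_j,\delta_j\to0$, while $\Gamma_1(y,x^{j+1})\le\alpha\|y-x^{j+1}\|^2$ stays bounded. Hence, for each $y\in C$,

$$\Delta_j(y)\to0\quad\Longrightarrow\quad\langle q,\bar x-y\rangle\le0\ \ \forall q\in\mathcal Q(y). \tag{12}$$

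*Case C1.* Here $C=D(\mathcal Q)\cap K$ and $\bar x\in S$. The points $x^j$, $x^{j+1}$ and $\bar x$ form a weakly compact, hence closed and bounded, subset of $S$. So (11) gives $\nabla\eta(x^{j+1})-\nabla\eta(x^j)\to0$, and by (7), $\Delta_j(y)\to0$ for every $y\in C$. From (12) and $\bar x\in K$ we obtain

$$\langle u,y-\bar x\rangle\ge0\qquad\text{whenever } u\in(\mathcal Q+\mathcal N_K)(y).$$

By maximality, $0\in(\mathcal Q+\mathcal N_K)(\bar x)$, that is, $\bar x\in X^*$.

*Case C2.* Take $z\in X^*\cap\bar S$ and $q^*$ as in (2). Lemma 2 gives $\Delta_j(z)\to0$, and B6 gives $\Delta_j(\bar x)\to0$. Since $\Delta_j$ is affine,

$$\Delta_j(y_t)\to0\qquad\text{for } y_t=z+t(\bar x-z),\quad 0<t<1 .$$

By Lemma 1, $y_t\in C$, so we can pick $q_t\in\mathcal Q(y_t)$. Using in turn (2), monotonicity and (12), we find

$$0\le\langle q^*,\bar x-z\rangle\le\langle q_t,\bar x-z\rangle\le0 .$$

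Thus $\langle q_t-q^*,y_t-z\rangle=0$, and paramonotonicity gives $q^*\in\mathcal Q(y_t)$. Letting $t\to1$ and using F4, we arrive at

$$q^*\in\mathcal Q(\bar x),\qquad\langle q^*,\bar x-z\rangle=0 . \tag{13}$$

So (2) remains true with $\bar x$ in place of $z$, and $\bar x\in X^*$. ∎

Each of the three alternative hypotheses of [KT] implies C1 or C2.

- **D1** requires that $S$ contain the closure of $D(\mathcal Q)\cap\bigcup_{k\ge k_0}K^k$ for some $k_0$, that $\nabla h$ be Lipschitz continuous as in C1, and that $\mathcal Q+\mathcal N_{K\cap\bar S}$ be maximal monotone. It also requires convexity of $C$ and a hemi-boundedness property. Since $K\subset K^k$, we get $D(\mathcal Q)\cap K\subset S$. The operators $\mathcal N_{K\cap\bar S}$ and $\mathcal N_K$ agree on the open set $S$, so $\mathcal Q+\mathcal N_K=\mathcal Q+\mathcal N_{K\cap\bar S}$. Hence C1 holds.
- **D2** requires $\mathcal Q=\partial f$, with $f$ proper, convex, lsc and continuous at a point of $K$. Subdifferentials are paramonotone. Indeed, if $\langle q-q',x-x'\rangle=0$, both subgradient inequalities between $x$ and $x'$ are equalities. The affine minorants of $f$ given by $q$ and $q'$ are then exact at both points. Hence C2 holds.
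- **D3** requires paramonotonicity in $\bar S$, the Ψ-property and a boundedness condition. The first of these already gives C2.

The next statement therefore contains Theorem 2 of [KT].

**THEOREM 2** *Let Assumptions 1 and 2 hold, together with C1 or C2; in particular, any one of D1, D2, D3 suffices. Then the GPPM is well defined, and every sequence $\{x^k\}$ it produces converges weakly to an element of $X^*$.*

*Proof.* By Theorem 1 and Lemmas 2 and 3, the sequence exists, lies in $S$, is bounded, and has all its weak limit points in $X^*\cap\bar S$. Let $x^{j_k}\rightharpoonup\bar x$ and $x^{i_k}\rightharpoonup\tilde x$. By Lemma 2, the numbers

$$\langle\nabla\eta(x^k),\bar x-\tilde x\rangle=\Gamma(\tilde x,x^k)-\Gamma(\bar x,x^k)+\eta(\bar x)-\eta(\tilde x)$$

converge. Hence $\langle\nabla\eta(x^{j_k})-\nabla\eta(x^{i_k}),\bar x-\tilde x\rangle\to0$, and B8 forces $\bar x=\tilde x$. A bounded sequence with a single weak limit point converges weakly. ∎

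The following two supplements are not needed for Theorem 2.

**REMARK 2** A footnote in [KT] observes that in case D2, treated there with A3(ii) and the corresponding $\mathcal Q^k$, condition A4 need only place the weak limit points in $K$. This variant also follows from our estimates. With $z$, $q^*$ as in (2), relations (4) and (9), Lemma 2 and (11) give

$$\limsup_j\big(f(x^{j+1})-f(z)\big)\le\limsup_j\langle q^j,x^{j+1}-z\rangle\le0 .$$

By weak lower semicontinuity and $\bar x\in K$,

$$f(\bar x)\le f(z)\le f(z)+\langle q^*,\bar x-z\rangle\le f(\bar x).$$

Equality throughout yields (13), so $\bar x\in X^*$. The proof of Theorem 2 then applies unchanged.

**REMARK 3** Theorem 2 remains true without B7. That condition served only to show that $x^{j+1}\rightharpoonup\bar x$ and, in case C1, that $\nabla\eta(x^{j+1})-\nabla\eta(x^j)\to0$. Both facts can be obtained otherwise. By F1 there are $s^j\in S$ with

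$$r^j:=x^{j+1}-s^j=\nabla\eta(s^j)-\nabla\eta(x^j).$$

Identity (5) with $(y,u,v)=(x^{j+1},x^j,s^j)$ gives $\|r^j\|^2\le\gamma_j\to0$. So $\{s^j\}$ is bounded, and by B8 it has no weak limit point other than $\bar x$. Hence $s^j\rightharpoonup\bar x$ and $x^{j+1}\rightharpoonup\bar x$. In case C1, the Lipschitz condition on the set formed by $s^j$, $x^{j+1}$ and $\bar x$ gives $\nabla\eta(x^{j+1})-\nabla\eta(s^j)\to0$, and it remains to add $r^j$. This parallels the result of Solodov and Svaiter (2000) that convergence consistency is a redundant axiom for Bregman functions in $\mathbb R^n$.
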